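# The Price of a Positive Semidefinite Precision Matrix in Regularized Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized linear discriminant analysis (RLDA) replaces the unknown precision matrix by a positive semidefinite (PSD) estimate. A recent example is the nonlinear classifier NL-RLDA, which uses $S(S+\gamma I)^{-2}$, where $S$ is the pooled sample covariance matrix. We ask how far a better PSD estimator can improve such a classifier, and find that the answer changes abruptly when the dimension $p$ passes the sample size $n$. For a Gaussian factor model, we determine the exact limiting error of the best PSD plug-in rule. For every limit $p/n\to c>1$, this error can be arbitrarily close to $1/2$, while an indefinite matrix, the ridge estimator minus a multiple of the NL-RLDA estimator, has error arbitrarily close to zero. For $c\le1$, no continuous spectral filter produces such a separation: for every mean and covariance matrix, deleting the negative eigenvalues of the filter reduces the signal-to-noise ratio by at most an absolute constant factor.

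## I. Introduction

Linear discriminant analysis (LDA) multiplies the difference of two sample means by an estimate of the precision matrix. When $p$ is comparable to $n$, the inverse of $S$ is unstable or undefined. Its usual replacements are linear shrinkage [2], [3], nonlinear shrinkage [4], and penalized precision estimators [5]. Mahadi *et al.* [1] proposed the estimator $S(S+\gamma I)^{-2}$ and reported gains over many of these. Their matrix is PSD, but it vanishes on the null space of $S$. We study the cost of both properties.

The limiting error of ridge LDA with a random mean was derived in [6]. Lolas [7] extended it to general shrinkage functions, optimized these numerically, and observed a negative ridge parameter in a relaxed problem. An optimal shrinker for Hotelling's test, thresholded at zero, appears in [8]. That the null space of $S$ carries discriminative information is known from [14].

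The closest work concerns negative regularization. Many weak features act as an implicit ridge penalty, which a negative explicit penalty can offset. This was shown for regression in [9], [10] and studied for classification in [11]. The same mechanism drives our example. In regression, Zhao [12] separates mixed-sign regularization from nonnegative ridge and gradient descent, and Lu *et al.* [13] fit unconstrained polynomial filters. The comparisons in these works are among spectral methods. To our knowledge, neither a lower bound for arbitrary PSD estimators nor a uniform bound on the value of negative eigenvalues was available.

Our contributions are the following.

- We find the exact limiting error of the best PSD plug-in classifier in a factor model. The lower bound allows estimators that change the sample eigenvectors. A second bound covers rules that discard the null space of $S$.
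- We show that a difference of the ridge and NL-RLDA estimators is optimal among all translation-invariant discriminant directions in that model. For every $c>1$, it can be almost perfect when all PSD plug-in rules are almost useless.
- For $c\le1$, we prove that negative eigenvalues of a spectral filter are worth at most an absolute constant factor, whatever the mean, spectrum and condition number. The worst-case price of positivity therefore jumps from a constant to infinity at $c=1$.

Section II fixes the setting, Section III states the results, and Section IV evaluates the bounds. Section V concludes. The proofs are in the appendices.

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, and $\Phi$ for the standard normal distribution function. We put $f_\pm=\max(\pm f,0)$. For random quantities, limits and the symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability, with matrices measured in operator norm.

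## II. Background

### A. Linear Discriminant Analysis (LDA)

There are two equally likely classes $\mathcal N(\mu_i,\Sigma)$, $i=0,1$, with $\Sigma\succ0$ and $n/2$ training vectors each. Put $\mu=\mu_0-\mu_1$ and $N=n-2$. The training data are equivalent to three independent statistics. These are the difference of the sample means $m\sim\mathcal N(\mu,4\Sigma/n)$, their midpoint $\bar m$, and a $p\times N$ matrix $Y$ of within-class contrasts with independent $\mathcal N(0,\Sigma)$ columns. The pooled sample covariance matrix is $S=YY^T/N$.

A *direction* $w$ is any translation-invariant vector statistic, that is, a function of $(Y,m)$. Define
$$d(w)=\frac{w^T\mu}{\sqrt{w^T\Sigma w}},\qquad d(0)=0 .$$
Choosing class 0 when $w^Tx$ exceeds a threshold gives the conditional error
$$\varepsilon=\tfrac12\Phi(-d/2+\xi)+\tfrac12\Phi(-d/2-\xi)\ \ge\ \Phi(-d_+/2),\tag{1}$$
where $\xi$ is the standardized offset of the threshold. For the usual threshold $w^T\bar m$ we have $\xi\sim\mathcal N(0,1/n)$, so $\varepsilon=\Phi(-d/2)+o(1)$.

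### B. Regularized Linear Discriminant Analysis (RLDA)

RLDA takes $w=Hm$. We call $w$ a *PSD plug-in rule* in either of the following cases.

- **(P1)** $H$ is selected, in any way, from a fixed number of PSD matrices, each an arbitrary function of $Y$.
- **(P2)** $H$ is a PSD function of $(Y,m)$ that commutes with $S$.

Case (P1) includes diagonal-target, sparse and factor-based estimators tuned on a fixed grid. Case (P2) includes every nonnegative eigenvalue shrinker, however it is tuned. In particular it includes
$$H^{\rm L}=(S+\gamma I)^{-1},\qquad H^{\rm NL}=S(S+\gamma I)^{-2}.$$

*Remark 1:* Some restriction on how $H$ depends on $m$ is necessary. Any $w$ with $w^Tm>0$ equals $Hm$ for the PSD matrix $H=ww^T/w^Tm$. Methods that adjust eigenvectors using the target vector, as in [15], fall outside (P1) and (P2).

## III. The Limits of Positive Semidefinite Regularization

### A. An Indefinite Estimator

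For $\gamma>0$ and $\beta\ge0$, let
$$H_{\gamma,\beta}=\gamma H^{\rm L}-(\gamma+\beta)H^{\rm NL}=(\gamma^2I-\beta S)(S+\gamma I)^{-2}.\tag{2}$$
When $\beta>0$, this matrix retains the null space of $S$ and gives negative weight to large eigenvalues.

The negative weights have a simple purpose. Because the leading eigenvectors are estimated with error, projecting them out of $m$ leaves part of the noise of $m$ in the high-variance directions. This remainder acts like a positive weight on the leading eigenvalues, and a PSD matrix can only add to it.

### B. Definitions

Fix $\nu>0$, and let $p/n\to c$ and $k/n\to\alpha$ with $0<\alpha<\min(1,c)$. Put $q=p-k$, and let $\theta=\theta_n\to\infty$ at any rate. The *factor model* is
$$\Sigma=L\begin{pmatrix}\theta I_k&0\\0&I_q\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I_k&0\\ \Gamma&I_q\end{pmatrix},\qquad \mu=\begin{pmatrix}0\\u\end{pmatrix}.\tag{3}$$
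The entries of $\Gamma$ are independent $\mathcal N(0,\theta^{-1/2}/n)$ variables, and $u\sim\mathcal N(0,\nu^2I_q/q)$ is independent of $\Gamma$. The squared Mahalanobis distance is $\|u\|^2\to\nu^2$. A rule may know everything about the model except $\Gamma$ and $u$. Define
$$\delta=1-\alpha,\qquad \tilde c=\frac{c-\alpha}{\delta},\qquad R=\nu^2+4\tilde c,$$
$$\mathcal E(x,y)=\Phi\left(-\frac12\sqrt{\frac{\delta\nu^4}{yR+4\alpha\tilde c^{\,2}x}}\right).\tag{4}$$

### C. Asymptotic Performance in the Factor Model

**Theorem 1.** *In model (3), the following hold. The lower bounds are valid for every threshold.*

1. *Every direction has $\varepsilon\ge\mathcal E(0,1)-o(1)$.*
2. *Every PSD plug-in rule has $\varepsilon\ge\mathcal E(1,1)-o(1)$.*
3. *Every direction in the range of $S$ has $\varepsilon\ge\mathcal E(0,\tilde c)-o(1)$. If it is also a PSD plug-in rule, as NL-RLDA is, then $\varepsilon\ge\mathcal E(1,\tilde c)-o(1)$.*
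4. *With $\gamma=\theta^{1/4}$, fixed $\beta$ and the usual threshold, the estimator (2) has*
$$\varepsilon\to\mathcal E\left(\Big(1-\frac{\beta}{c-\alpha}\Big)^2,\,1\right).$$
*Thus $\beta=c-\alpha$ attains the first bound, and $\beta=0$ attains the second.*

**Corollary 1.** *Fix $c>1$, $\eta\in(0,1/4)$ and the number of candidates in (P1). There are constants $C,\gamma,\beta$ such that the following holds for all large $n$. Take any PSD plug-in rule, or any direction in the range of $S$. Then there is a deterministic problem with $\|\mu\|,\|\Sigma\|,\|\Sigma^{-1}\|\le C$ on which, with probability at least $1-\eta$, that rule has error at least $1/2-\eta$ and $H_{\gamma,\beta}$ has error at most $\eta$.*

*Proofs:* See Appendix B.

### D. A Universal Bound for $c\le1$

We now leave the factor model and let $\mu$ and $\Sigma$ be deterministic.

**Assumption 1:** $p/n\to c\in(0,1]$.

**Assumption 2:** $\|\Sigma\|$ and $\|\mu\|$ are bounded.

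No lower bound on the eigenvalues of $\Sigma$ is imposed. For a continuous filter $f:[0,\infty)\to\mathbb R$, put
$$G(f)=\mu^Tf(S)m,\qquad D(f)=m^Tf(S)\Sigma f(S)m,$$
so that $d(f(S)m)=G(f)/\sqrt{D(f)}$. Let $\Lambda=1+4\sup_n\|\Sigma\|$.

**Theorem 2.** *There is an absolute constant $K$ such that, under Assumptions 1 and 2, every continuous $f$ satisfies*
$$G(f_+)\ge G(f)-o(1),\qquad D(f_+)\le K\,D(f)+o(1).\tag{5}$$
*The remainders are uniform over compact subsets of $C[0,\Lambda]$, so $f$ may be tuned from the data within such a set. In particular, if $G(f)$ and $D(f)$ stay above a positive constant, then*
$$d(f_+(S)m)\ge K^{-1/2}\,d(f(S)m)-o(1).$$

*Proof:* See Appendix C.

*Remark 2:* For $c<1$, comparing $S$ with $\Sigma$ in the PSD order gives (5) with the constant $(1+\sqrt c)^2/(1-\sqrt c)^2$. That constant diverges as $c\uparrow1$. Theorem 2 shows that the true price stays bounded, even at $c=1$. Corollary 1, whose indefinite rule is one fixed continuous filter, shows that it is infinite for every $c>1$.

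*Remark 3:* The proof gives $K=2026$, which we do not expect to be sharp. In Theorem 1, positivity costs the factor $1+4\alpha\tilde c^{\,2}/R$ in $d^2$. At $c=1$, this approaches 2 as $\alpha\to1$ and $\nu\to0$.

## IV. Performance Evaluation

Table I evaluates (4). The entries are limiting errors computed from Theorem 1, not simulation results.

**Table I. Limiting errors in the factor model**

| $c$ | $\alpha$ | $\nu^2$ | Estimator (2), $\beta=c-\alpha$ | Best PSD plug-in rule | NL-RLDA, any tuning |
|---|---|---|---|---|---|
| 1 | 0.5 | 10 | 17.2% | 18.8% | ≥ 18.8% |
| 2 | 0.9 | 100 | 9.4% | 25.6% | ≥ 36.2% |
| 10 | 0.5 | 100 | 0.4% | 11.9% | ≥ 28.9% |
| 10 | 0.9 | 400 | 1.1% | 35.9% | ≥ 42.0% |

The gap is governed by $\tilde c$, the number of weak directions per degree of freedom left after the strong directions have been estimated. This ratio is at most 1 when $c\le1$. When $c>1$, it diverges as $\alpha\to1$.

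## V. Conclusion

When $p/n\to c>1$, no PSD plug-in estimator comes uniformly close to the best linear classifier. Positivity alone, or discarding the null space alone, can leave the classifier at chance level on a problem that (2) solves almost perfectly. When $c\le1$, positivity costs a spectral filter at most a constant factor in signal-to-noise ratio. The best value of that constant remains open.

## Appendix A: Mathematical Tools

**Gaussian facts.** Let $Z$ be a $k\times N$ standard Gaussian matrix with $k/N\to\alpha$. Then $\|Z\|/\sqrt N\to1+\sqrt\alpha$. If $\alpha<1$, the smallest eigenvalue of $ZZ^T/N$ tends to $(1-\sqrt\alpha)^2$, and the normalized traces of its inverse and squared inverse tend to $(1-\alpha)^{-1}$ and $(1-\alpha)^{-3}$ [17]. By the Carbery–Wright inequality [18], every nonzero Gaussian vector $X$, centered or not, satisfies
$$\mathbb P\big(\|X\|^2\le t^2\,\mathbb E\|X\|^2\big)\le C_0t\tag{6}$$
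with an absolute constant $C_0$.

**The Marchenko–Pastur equation.** The rest of this appendix uses Assumptions 1 and 2. Let $\sigma_i$ be the eigenvalues of $\Sigma$. Let $\rho$ give mass $1/\max(N,p+1)$ to each $\sigma_i$, so that its total mass $c_0$ is less than 1.

The associated companion Marchenko–Pastur law $\underline F$ has an atom $1-c_0$ at zero, and its remaining mass lies in a compact subset of $(0,\Lambda)$. Write its Stieltjes transform as $-1/\omega(z)$. This transform extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$ [17], [19], and
$$z=\omega\left(1-\int\frac{\sigma\,\rho(d\sigma)}{\sigma-\omega}\right).\tag{7}$$
By (7), $\omega$ stays finite and different from every $\sigma_i$. The function $e(z)=\omega(z)/z$ is therefore continuous and nonzero on the closed upper half-plane. It is analytic near $(-\infty,0]$, and $e(\infty)=1$.

Let $\mathcal A$ be the algebra of functions that are continuous on the closed upper half-plane, analytic inside it and at infinity, and real for large real arguments. For $\Psi\in\mathcal A$, Cauchy's formula gives
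$$\Psi(z)=\Psi(\infty)+\frac1\pi\int\frac{\operatorname{Im}\Psi(x)}{x-z}\,dx.\tag{8}$$
In particular, $\int\operatorname{Im}\Psi\,dx=-\pi A$ if $\Psi=A/z+O(z^{-2})$.

Let $dE=\operatorname{Im}e(x)\,dx/\pi$. This is a positive measure on $(0,\Lambda)$ of mass $\int\sigma\,d\rho$. For $s>0$, put
$$\zeta(s)=e(-s)=1+\int\frac{dE(x)}{x+s},\qquad\kappa(s)=s\zeta(s).\tag{9}$$
Then $\zeta\ge1$ is decreasing. The function $\kappa$ is an increasing bijection of $(0,\infty)$, and its inverse is $\kappa\mapsto\kappa\,\ell(\kappa)$, where $\ell(\kappa)=1-\int\sigma(\sigma+\kappa)^{-1}d\rho$.

**Deterministic equivalents.** Let $Q_s=(S+sI)^{-1}$ with $s>0$ fixed. By [20], for bounded $v$ independent of $S$,
$$v^TQ_sv=\zeta(s)\,v^T(\Sigma+\kappa(s)I)^{-1}v+o(1),$$
$$1+\tfrac1N\operatorname{tr}\Sigma Q_s=\zeta(s)+o(1),\qquad 1-\tfrac1N\operatorname{tr}SQ_s=1/\zeta(s)+o(1).$$
Our use of $\max(N,p+1)$ in place of $N$ changes $\kappa(s)$ by $o(1)$. Let subscripts 1 and 2 denote evaluation at $s_1$ and $s_2$, and let $m_{(i)}$ be the coordinates of $m$ in the eigenbasis of $\Sigma$. Then (cf. [21])
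$$m^TQ_1\Sigma Q_2m=\sum_i\frac{m_{(i)}^2\,\sigma_i\,\zeta_1\zeta_2}{(\sigma_i+\kappa_1)(\sigma_i+\kappa_2)}\cdot\frac{\kappa_1-\kappa_2}{s_1-s_2}+o(1).\tag{10}$$
Indeed, Gaussian integration by parts in the columns of $Y$, followed by Gaussian concentration, gives
$$\big(1+\tfrac1N\operatorname{tr}\Sigma Q_1\big)\,m^TQ_1SQ_2m=\big(1-\tfrac1N\operatorname{tr}SQ_2\big)\,m^TQ_1\Sigma Q_2m+o(1).$$
Now use $Q_1SQ_2=(s_1Q_1-s_2Q_2)/(s_1-s_2)$. The case $s_1=s_2$ follows by equicontinuity.

## Appendix B: Proof of Theorem 1 and Corollary 1

**Step 1: Change of coordinates.** Split $Y$ into its first $k$ and last $q$ rows. Then $Y_1=\sqrt\theta Z_1$ and $Y_2=\Gamma Y_1+Z_2$, with $Z_1,Z_2$ standard Gaussian. Put
$$M=(Z_1Z_1^T+n\theta^{-1/2}I)^{-1},\qquad\bar\Gamma=Y_2Y_1^TM/\theta,\qquad T=\begin{pmatrix}\theta^{-1/2}I&0\\-\bar\Gamma&I\end{pmatrix}.$$
These are functions of $Y$. By the posterior formula for Gaussian regression, the rows of $B=\sqrt\theta(\bar\Gamma-\Gamma)$ are independent $\mathcal N(0,M)$ vectors given $Y$. By Appendix A,
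$$\|M\|=O(1/n),\qquad\operatorname{tr}M\to\alpha/\delta,\qquad n\operatorname{tr}M^2\to\alpha/\delta^3.$$

Write $m=\mu+L(\sqrt\theta z,z')$ with $(z,z')\sim\mathcal N(0,4I_p/n)$. Then $Tm=(z,r)$, where $r=u+z'-Bz$. For $w=T^Tv$ with $v=(v_1,v_2)$,
$$w^T\mu=v_2^Tu,\qquad w^T\Sigma w=\|v_1-B^Tv_2\|^2+\|v_2\|^2.\tag{11}$$
Given $(Y,z)$, we have $r\sim\mathcal N(0,\tau^2I_q)$ with $\tau^2=\nu^2/q+4/n+z^TMz$. With $a=qMz$, it follows that
$$q\tau^2\to R,\qquad\|r\|^2\to R,\qquad\|a\|^2\to4\alpha\tilde c^{\,2}/\delta.\tag{12}$$

**Step 2: A formula for every direction.** Condition on $(Y,z,r)$, which determines $v$. Then $u$ is Gaussian with mean $\nu^2r/(q\tau^2)$ and covariance at most $\nu^2I/q$. The matrix $B$ has mean $-r(Mz)^T/\tau^2$ and independent Gaussian rows with covariance $M'=M-Mzz^TM/\tau^2$. Hence
$$B^Tv_2=-\frac{v_2^Tr}{q\tau^2}\,a+\|v_2\|\,\chi,\qquad\chi\sim\mathcal N(0,M').$$
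Here $\|M'\|=O(1/n)$ and $\operatorname{tr}M'\to\alpha/\delta$. So $\|\chi\|^2\to\alpha/\delta$, and the inner product of $\chi$ with any bounded function of $(Y,z,r)$ is $o(1)$.

The case $w=0$ is trivial. Otherwise normalize $\|v\|=1$ and put $t=v_2^Tr/R$. Then (11) becomes
$$w^T\mu=\nu^2t+o(1),\qquad w^T\Sigma w=\|v_1+ta\|^2+\|v_2\|^2/\delta+o(1).\tag{13}$$
By Cauchy–Schwarz,
$$\|v_2\|^2\ge Rt^2-o(1).\tag{14}$$
The variance in (13) is bounded away from zero, because $\|v\|=1$ and $|t|=O(\|v_2\|)$. Part 1 follows from (1), (13) and (14).

We will show that every PSD plug-in rule satisfies
$$a^Tv_1\ge-o(1).\tag{15}$$
If $t<0$, then $d(w)\le o(1)$. If $t\ge0$, then (15) gives $\|v_1+ta\|^2\ge t^2\|a\|^2-o(1)$. Together with (12)–(14), this proves part 2.

**Step 3: Proof of (15) under (P1).** It suffices to treat one candidate $H$. The matrix $\Omega=T^{-T}HT^{-1}$ is a PSD function of $Y$. Before normalization, $v_1=\Omega_{11}z+\Omega_{12}r$. Let $\varphi=\|(\Omega_{11}\ \ \Omega_{12})\|_F$, which we may assume is nonzero.

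Given $Y$, the quadratic form $a^T\Omega_{11}z$ has mean $(4q/n)\operatorname{tr}(M\Omega_{11})\ge0$ and standard deviation $O(\varphi/n)$. Given $(Y,z)$, the variable $a^T\Omega_{12}r$ is centered with standard deviation $\tau\|\Omega_{12}^Ta\|=O(\varphi/n)$. Thus $a^Tv_1\ge-O(\varphi/n)$.

Apply (6) first to $v_1$ given $(Y,z)$, and then to $\Omega_{11}z$ given $Y$. Since $\tau^2\ge4/n$, this yields $\varphi/\sqrt n=O(\|v_1\|)$. Therefore $a^Tv_1\ge-O(n^{-1/2})\|v_1\|$, which proves (15).

**Step 4: The spectral subspaces of $S$.** Put $\hat\Gamma=Y_2Y_1^T(Y_1Y_1^T)^{-1}$, $J=\binom{I}{\hat\Gamma}$ and $U=Z_1Z_1^T/N$. The Schur complement decomposition of $S$ is
$$S=A+\operatorname{diag}(0,W),\qquad A=\theta JUJ^T,$$
where $0\preceq W\preceq Z_2Z_2^T/N$ and $\operatorname{rank}W\le N-k$.

We have $\|\hat\Gamma\|=O(\theta^{-1/4})$ and $\bar\Gamma=\hat\Gamma(I-n\theta^{-1/2}M)$. Let $\hat T$ be $T$ with $\hat\Gamma$ in place of $\bar\Gamma$. Then
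$$\hat TT^{-1}=I+O(\theta^{-1/4}),\qquad \hat T^{-1}=\Big(\sqrt\theta J\ \ \ \tbinom0I\Big),\qquad\hat TJ=\tbinom{\theta^{-1/2}I}{0}.$$

The $k$ nonzero eigenvalues of $A$ are of order $\theta$, and $\|S-A\|=O(1)$. Let $\Pi$ and $\Pi_A$ project on the leading $k$ eigenvectors of $S$ and $A$. Integrate the resolvent identity around these eigenvalues, along a contour whose length and distance from the spectrum are of order $\theta$. This gives
$$\Pi-\Pi_A=O(\theta^{-1}),\qquad(S\Pi)^\dagger-A^\dagger=O(\theta^{-2}).$$
Now $(I-\Pi_A)J=0$, $J^TJ=I+o(1)$, and $A^\dagger=\theta^{-1}J(J^TJ)^{-1}U^{-1}(J^TJ)^{-1}J^T$. Also $\|\hat T\|=O(1)$ and $\|\hat T^{-1}\|=O(\sqrt\theta)$. Direct multiplication gives the following relations for $\hat T$, and hence for $T$:
$$(I-\Pi)T^{-1}=\operatorname{diag}(0,I)+o(1),\tag{16}$$
$$T^{-T}(S\Pi)^\dagger T^{-1}=\operatorname{diag}(U^{-1},0)+o(1),\tag{17}$$
$$\theta\,T(S\Pi)^\dagger T^{-1}=\operatorname{diag}(U^{-1},0)+o(1).\tag{18}$$
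Since $U^{-1}=nM+o(1)$, we also have $U^{-1}z=a/(c-\alpha)+o(1)$.

**Step 5: Proof of (15) under (P2).** The PSD matrices $H$ and $(S\Pi)^\dagger$ commute, so their product is PSD. By (18),
$$0\le\theta\,m^TH(S\Pi)^\dagger m=\theta\,v^TT(S\Pi)^\dagger T^{-1}(z,r)=\frac{a^Tv_1}{c-\alpha}+o(\|v\|).$$
This completes part 2.

**Step 6: Part 3.** If $w=(w_1,w_2)$ lies in the range of $S$, then $w=Jw_1+(0,y)$ with $y$ in the range of $W$. Thus $v_2=w_2=\hat\Gamma w_1+y=y+o(1)$.

The range of $W$ is determined by $Y$. So the projection of $r$ on it has squared norm at most $\tau^2(N-k)+o(1)=R/\tilde c+o(1)$. We may therefore replace (14) by $\|v_2\|^2\ge\tilde cRt^2-o(1)$. The arguments of Step 2 then give both bounds of part 3.

**Step 7: Part 4.** Let $f(\lambda)=(\gamma^2-\beta\lambda)/(\lambda+\gamma)^2$ with $\gamma=\theta^{1/4}$. Uniformly over the leading $k$ eigenvalues of $S$, $\lambda f(\lambda)=-\beta+o(1)$. The other eigenvalues are $O(1)$, and $f=1+o(1)$ uniformly over them. By (16) and (17),
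$$T^{-T}f(S)T^{-1}=\operatorname{diag}(-\beta U^{-1},I)+o(1).$$
Hence $v=(-\beta a/(c-\alpha),\,r)+o(1)$. This vector is bounded, so (13) applies without normalization, with $t\to1$. Substituting (12) proves part 4. ∎

**Proof of Corollary 1.** Take $\nu^2=\delta^{-5/4}$ and let $\delta\to0$. Since $c>1$, $\tilde c$ is of order $1/\delta$. The fraction under the square root in (4) is then of order $\delta^{-1/4}$ at $(x,y)=(0,1)$, of order $\delta^{1/2}$ at $(1,1)$, and of order $\delta^{3/4}$ at $(0,\tilde c)$. Fix $\delta$ so that
$$\mathcal E(0,1)<\eta,\qquad\min\{\mathcal E(1,1),\mathcal E(0,\tilde c)\}>\tfrac12-\eta.$$

Take $\beta=c-\alpha$ and $\gamma=\theta^{1/4}$. Consider the event that both asserted error bounds hold, $\|\Gamma\|\le1$, and $\|u\|\le2\nu$. We claim that for some fixed $\theta$ this event has probability greater than $1-\eta$, for all large $n$ and all rules under consideration.

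Otherwise, for each integer $j$ we could choose $n_j>n_{j-1}$ and a rule violating the claim at $\theta=j$. This would contradict Theorem 1, which holds for every sequence $\theta_n\to\infty$.

For this fixed $\theta$, some realization of $(\Gamma,u)$ gives the event conditional probability at least $1-\eta$. That realization is the required problem. ∎

## Appendix C: Proof of Theorem 2

Given $S$, the variable $\mu^Tf(S)(m-\mu)$ is centered Gaussian with variance $O(1/n)$. The same holds for $f_+$. Since $f_+(S)\succeq f(S)$, the first inequality in (5) follows.

For the second, we compare $D(f)$ with a mixture of variances of $f$, none of which increases when $f$ is replaced by $f_+$. The comparison uses contour integrals in the manner of Helson and Szegő [16].

**Lemma 1.** *If $x>0$ and $\operatorname{Im}e(x)>0$, then $\operatorname{Re}e(x)>0$ and $\zeta(x)/3\le|e(x)|\le3\zeta(x)$.*

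*Proof.* Write $\omega=\omega(x)$. The imaginary part of (7) gives
$$\int\frac{\sigma^2}{|\sigma-\omega|^2}\,d\rho=1.\tag{19}$$
Since $\rho$ has mass less than 1, some $\sigma_i$ exceeds $|\sigma_i-\omega|$. Hence $\operatorname{Re}\omega>0$.

Substituting (19) for the 1 in (7) gives $1/e(x)=\bar\omega\int\sigma|\sigma-\omega|^{-2}d\rho$. Put $t=\sigma/|\omega|$, $y=\operatorname{Re}\omega/|\omega|\in(0,1)$, and $Q=t^2-2yt+1$. Then
$$\frac1{|e|}=\int\frac tQ\,d\rho,\qquad\ell(|\omega|)=\int\Big(\frac{t^2}Q-\frac t{1+t}\Big)d\rho=\int\frac{t\,[(1+2y)t-1]}{(1+t)Q}\,d\rho.$$
It follows that $\ell(|\omega|)\le3/|e|$.

The bound on the mass of $\rho$ also gives $\ell(|\omega|)\ge\int(1+t)^{-1}d\rho$. Adding four times this inequality to five times the identity above yields
$$9\ell(|\omega|)-\frac3{|e|}\ge\int\frac{(6+10y)t^2-8(1+y)t+4}{(1+t)Q}\,d\rho\ge0,$$
because the numerator has discriminant $32(2y+1)(y-1)\le0$.

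Thus $s=|\omega|\,\ell(|\omega|)$ lies in $[x/3,3x]$, and $|\omega|=\kappa(s)$. Since $\kappa(s)$ increases and $\kappa(s)/s$ decreases, $|e(x)|/\zeta(x)=\kappa(s)/\kappa(x)$ lies in $[1/3,3]$. ∎

By Lemma 1, $dE_2=\operatorname{Im}(e(x)^2)\,dx/\pi$ is a positive measure. Applying (8) to $e^2$ gives
$$\zeta(x)^2=1+\int\frac{dE_2(s)}{x+s},\qquad E_2(\mathbb R)=2E(\mathbb R)\le2\|\Sigma\|.\tag{20}$$

Fix an eigenvalue $\sigma$ of $\Sigma$, and let $g=\sigma/(\sigma-\omega)\in\mathcal A$. Define the positive measures
$$dP=\frac{\operatorname{Im}g(x)}{\pi}\,dx=\frac{\sigma x\,dE}{|\sigma-\omega|^2},\qquad dP_s=\frac{dP}{x+s},\qquad dF=\frac{dP}{x}.$$
By (8), their masses are $\sigma$, $\sigma/(\sigma+\kappa(s))$ and 1, respectively. For a finite measure $\lambda$, write $\operatorname{Var}_\lambda f=\min_{t}\int(f-t)^2d\lambda$, and put
$$h_\sigma(f)=\sigma\int f\,dF,\qquad\mathcal D_\sigma(f)=\sigma\operatorname{Var}_Pf+\sigma\int\operatorname{Var}_{P_s}f\;dE_2(s).$$
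The map $t\mapsto t_+$ is 1-Lipschitz, so
$$\mathcal D_\sigma(f_+)\le\mathcal D_\sigma(f).\tag{21}$$

**Lemma 2.** *For every continuous $f$,*
$$\sum_i\frac{m_{(i)}^2}{\sigma_i}\Big[h_{\sigma_i}(f)^2+\tfrac19\mathcal D_{\sigma_i}(f)\Big]-o(1)\ \le\ D(f)\ \le\ \sum_i\frac{m_{(i)}^2}{\sigma_i}\Big[h_{\sigma_i}(f)^2+81\,\mathcal D_{\sigma_i}(f)\Big]+o(1).$$

*Proof.* By (20), $h_\sigma(f)^2+\mathcal D_\sigma(f)\le4\sigma\|\Sigma\|\,\|f\|_\infty^2$. Also $\|m\|=O(1)$, and $\|S\|\le\Lambda$ with probability tending to one. So all three quadratic forms in the lemma are uniformly bounded on $C[0,\Lambda]$. By density, it suffices to treat finite sums $f(z)=\sum_ja_j/(z+s_j)$ with real $a_j$ and $s_j>0$. For such $f$, define
$$\phi(z)=\sum_j\frac{a_j\,g(-s_j)}{z+s_j},\qquad b(z)=\sum_j\frac{a_j\,g(-s_j)\,e(-s_j)}{z+s_j}.$$
We have $h_\sigma(f)=\sum_ja_j\,g(-s_j)\zeta(s_j)$. By (9),
$$\frac{\kappa_1-\kappa_2}{s_1-s_2}=1+\int\frac{x\,dE}{(x+s_1)(x+s_2)}.$$
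Hence (10) reads
$$D(f)=\sum_i\frac{m_{(i)}^2}{\sigma_i}\Big[h_\sigma(f)^2+\int b^2x\,dE\Big]_{\sigma=\sigma_i}+o(1).$$
It remains to show that $\mathcal D_\sigma(f)/9\le\int b^2x\,dE\le81\,\mathcal D_\sigma(f)$.

*A formula for $\mathcal D_\sigma$.* The poles of $V=gf-\phi$ are removable, so $V\in\mathcal A$. By (8), $V(-s)=\int f\,dP_s$. Since $1/g=1-\omega/\sigma$, the function
$$V^2/g=gf^2-2f\phi+\phi^2/g$$
also lies in $\mathcal A$ and vanishes at infinity. Its imaginary part is $f^2\operatorname{Im}g-\phi^2x\operatorname{Im}e/\sigma$ for $x>0$, and zero for $x\le0$. Applying (8) at $z=-s$ gives
$$\int\frac{\phi^2x\,dE}{x+s}=\sigma\left[\int f^2dP_s-\frac{(\int f\,dP_s)^2}{P_s(\mathbb R)}\right]=\sigma\operatorname{Var}_{P_s}f.$$
Multiplying by $s$ and letting $s\to\infty$ gives $\int\phi^2x\,dE=\sigma\operatorname{Var}_Pf$. By (20),
$$\mathcal D_\sigma(f)=\int\zeta^2\phi^2x\,dE.\tag{22}$$

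*Upper bound.* The function $X=e\phi-b$ lies in $\mathcal A$, is real on $(-\infty,0]$, and equals $A/z+O(z^{-2})$ for some real $A$. Applying the consequence of (8) to $zeX^2$ gives
$$\int\big[(b-2\phi\operatorname{Re}e)^2-|e|^2\phi^2\big]\,x\,dE=-A^2\le0.$$
In the norm of $L^2(x\,dE)$, the triangle inequality and Lemma 1 now give $\|b\|\le3\|e\phi\|\le9\|\zeta\phi\|$. By (22), this is the upper bound.

*Lower bound.* Extend $\zeta$ by $\zeta(z)=\overline{e(-\bar z)}$, so that $\zeta\in\mathcal A$. Let $\Psi=z\zeta^2X^2/e\in\mathcal A$. Then $\int\operatorname{Im}\Psi\,dx=-\pi A^2\le0$. On the negative axis, Lemma 1 gives
$$\operatorname{Im}\Psi(-s)=\frac{s\,X(-s)^2}{e(-s)}\operatorname{Im}\big(e(s)^2\big)\ge0.$$
So the integral over the positive axis is nonpositive. There,
$$\operatorname{Im}\Psi(x)=x\zeta^2\big(\phi^2-b^2/|e|^2\big)\operatorname{Im}e.$$
By (22) and Lemma 1,
$$\mathcal D_\sigma(f)\le\int\frac{\zeta^2}{|e|^2}\,b^2x\,dE\le9\int b^2x\,dE.\qquad∎$$

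**Lemma 3.** *For every continuous $f$, $\;0\le h_\sigma(f_+)\le|h_\sigma(f)|+12\sqrt{\mathcal D_\sigma(f)}$.*

*Proof.* Write $\mathcal D=\mathcal D_\sigma(f)$. We have
$$h_\sigma(f_+)\le|h_\sigma(f)|+\min\{h_\sigma(f_+),h_\sigma(f_-)\}.$$
For any constant $t$, one of $f_+$ and $f_-$ is everywhere at most $|f-t|$. It therefore suffices to find $t$ with $\sigma\int|f-t|\,dF\le12\sqrt{\mathcal D}$.

Choose $s_0$ with $\kappa(s_0)=\sigma$, so that $P_{s_0}$ has mass $1/2$. Let $t$ be the average of $f$ under $P_{s_0}$. We will use the inequalities of measures
$$P\ge s_0P_{s_0},\qquad P_s\ge\min(1,s_0/s)\,P_{s_0}.\tag{23}$$

*The range $x>s_0$.* By (20) and (23),
$$\mathcal D\ge\sigma s_0\zeta(s_0)^2\operatorname{Var}_{P_{s_0}}f\ge\sigma^2\int(f-t)^2\frac{x}{x+s_0}\,dF.$$
Hence $\sigma\int_{x>s_0}|f-t|\,dF\le\sqrt{2\mathcal D}$.

*The range $x\le s_0$.* Let $t_s$ be the average of $f$ under $P_s$. For $s\le s_0$, (23) gives $\operatorname{Var}_{P_s}f\ge(t-t_s)^2/2$. Since $P_s$ has mass at most 1,
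$$\int(f-t)^2dP_s\le3\operatorname{Var}_{P_s}f.$$
For $s>s_0$, we have $P_s\le2(s_0/s)P_{s_0}$ on $[0,s_0]$. So (23) gives
$$\int_{x\le s_0}(f-t)^2dP_s\le2\operatorname{Var}_{P_s}f.$$
The same bound holds for $P$, because $P\le2s_0P_{s_0}$ on $[0,s_0]$. Combining these bounds through (20) yields
$$\sigma\int_{x\le s_0}(f-t)^2\,x\zeta^2\,dF\le3\mathcal D.$$
On the other hand, Lemma 1 and $\sigma^2\le2|\omega|^2+2|\sigma-\omega|^2$ give
$$\sigma\int\frac{dF}{x\zeta^2}\le9\sigma\int\frac{dP}{|\omega|^2}\le18\left(\frac{P(\mathbb R)}\sigma+\int\frac{x\,dE}{|\omega|^2}\right)\le36,$$
since the last integral equals $\underline F((0,\infty))\le1$. By Cauchy–Schwarz, $\sigma\int_{x\le s_0}|f-t|\,dF\le\sqrt{108\,\mathcal D}$. Finally, $\sqrt2+\sqrt{108}<12$. ∎

To finish, Lemma 3, Cauchy–Schwarz and (21) give, for every eigenvalue $\sigma$,
$$h_\sigma(f_+)^2+81\,\mathcal D_\sigma(f_+)\le(1+36^2+729)\Big[h_\sigma(f)^2+\tfrac19\mathcal D_\sigma(f)\Big].$$
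Apply the upper bound of Lemma 2 to $f_+$ and the lower bound to $f$. This proves (5) with $K=2026$.

Both sides of (5) are Lipschitz in $f$ on bounded subsets of $C[0,\Lambda]$, with constants $O(1)$. Uniformity over compact sets follows from a finite net. ∎
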